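\documentclass[11pt]{article}
\usepackage[a4paper,hmargin=1in,vmargin=0.92in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Wb}{\overline W}
\newcommand{\Pb}{\overline\Phi}

\title{Gaussian Self-Attention in Every Dimension:\\
\large Determinantal Rates, Exact Logarithms, and Stable Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How fast does a pooled attention output approach its infinite-context limit
when the dimension is not small compared with $\log n$? For one head on $n$
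i.i.d.\ Gaussian tokens in fixed dimension, Yang (2026) proved that the
worst-case error of a pooled 1-Lipschitz statistic is $n^{-\beta(H)+o(1)}$,
where $\beta(H)=\min\{1/2,1/(1+H^2)\}$ and $H$ is the operator norm of the
score matrix. We determine the worst-case error for every score matrix in
every dimension, up to absolute constants and fixed powers of $\log n$. The
rate is the sum of two explicit determinantal terms, one for the query's own
key and one for the other keys. For score matrices with
$\norm{A_n}_{\mathrm{op}}\to H$, the exponent remains $\beta(H)$ if and only
if $\fro{A_n}^2=o(\log n)$ and $\tr A_n\le(1-\beta(H)+o(1))\log n$.

For a fixed head we remove the $o(1)$. Every head with a nonzero value map
has worst-case error of exact order $n^{-\beta(H)}(\log n)^{\kappa/2}$, with
an explicit $\kappa$. The rescaled pooled mean has a Gaussian limit for
$H\le1$ and a symmetric stable limit of index $1+H^{-2}$ for $H>1$. All
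results hold for full and for causal attention.
\end{abstract}

\section{Introduction}

Consider two heads whose score matrices both have operator norm one. The
first scores a single coordinate, and the second uses the identity on $\R^d$.
A typical query sees scores of variance about one in the first head and about
$d$ in the second. The fixed-dimension theory of Yang~\cite{yang} gives both
the rate $n^{-1/2+o(1)}$. Yet a typical row of the second head does not
spread over many keys until $\log n$ reaches about $d/2$. For a head of width
$64$, the term $o(1)$ is therefore as large as the exponent at any realistic
context length.

We strengthen the main theorem of \cite{yang} in two ways. First, we replace
its power of $n$ by a formula that is accurate simultaneously for all
dimensions and all score matrices. Second, for a fixed head we find the error
up to a constant factor, and the limit law of the pooled mean. These two
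results apply to every nonzero head, whereas the converse in
\cite[Theorem~1]{yang} concerns one extremal head.

\paragraph{Organization.} The dimension-free bounds are stated below, and
Section~\ref{sec:fixed} treats a fixed head. Section~\ref{sec:sketch}
outlines the arguments, and Section~\ref{sec:related} compares the results
with earlier work. The appendices contain the proofs.

\paragraph{Model.}
The tokens $X_1,\ldots,X_n$ are independent with law
$\gamma=\mathcal N(0,I_d)$. A head is a pair $A\in\R^{d\times d}$,
$V\in\R^{k\times d}$. Position $i$ sees the first $m_i$ tokens, where $m_i=n$
for full attention and $m_i=i$ for causal attention. Its output and the
population map are
\[
 O_i=\frac{\sum_{j\le m_i}e^{X_j^\top AX_i}\,VX_j}
          {\sum_{j\le m_i}e^{X_j^\top AX_i}},\qquad F(x)=VAx .
\]
For a 1-Lipschitz $h:\R^k\to\R$ and $X\sim\gamma$, the pooled error is
\[
 L_n(h)=\Bigl|\frac1n\sum_{i=1}^n h(O_i)-\E h(F(X))\Bigr| .
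\]
Put $H=\norm A_{\mathrm{op}}$, $\beta(H)=\min\{1/2,1/(1+H^2)\}$ and
$v=\fro V+\fro{VA}$. Following \cite{yang}, the \emph{marked head} over $A$
acts on $\R^{d+1}$, has score matrix $A\oplus0$, and uses the extra
coordinate as its value. It has $F=0$ and $v=1$. Theorem~1 of \cite{yang}
states that $\sup_h\E L_n(h)\le n^{-\beta(H)+o(1)}$ for a fixed head, and
that the marked head over the $1\times1$ matrix $(H)$ attains this exponent
in expectation and in probability.

Our rate is $\mathcal R_n(A)=\mathcal K_n(A)+\mathcal S_n(A)$, where
\begin{align*}
 \mathcal K_n(A)&=\min_{0\le s\le1}\;n^{-s/(1+s)}\det(I-sA^\top A)^{-1/2},\\
 \mathcal S_n(A)&=\min_{0\le s\le1}\;n^{-s}
      \det\bigl((1-s)I+s(I-A)^\top(I-A)\bigr)^{-1/2}.
\end{align*}
Here $\det(M)^{-1/2}=\infty$ unless $M$ is positive definite. The term
$\mathcal S_n$ comes from the query's own key and $\mathcal K_n$ from the
other keys. Note that $\mathcal R_n(A\oplus0)=\mathcal R_n(A)$.

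\begin{theorem}[Pooled Lipschitz statistics in every dimension]\label{thm:main}
There are absolute constants $c,C,n_0>0$ such that the following hold for
either mask, all $n\ge n_0$, all $d$ and all $A\in\R^{d\times d}$.
\begin{enumerate}
\item For every value map $V$ and every 1-Lipschitz $h$,
\[
 \E L_n(h)\le C\,v\,(\log n)^{3/2}\,\mathcal R_n(A).
\]
For full attention the power $3/2$ can be replaced by $1/2$.
\item For the marked head over $A$ and $h(t)=|t|$, with probability at least
$1-C/\log n$,
\[
 L_n(h)\ge c\,(\log n)^{-5}\,\mathcal R_n(A).
\]
\end{enumerate}
\end{theorem}

In particular, along any sequence of score matrices, the marked head has
error $\mathcal R_n(A_n)n^{o(1)}$ in expectation and in probability. The next
result says exactly when the operator norm determines this rate.

\begin{corollary}[The range of the fixed-dimension exponent]\label{cor:range}
Let $A_n$ be square matrices of arbitrary sizes with
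$\norm{A_n}_{\mathrm{op}}\to H<\infty$. Then
$\mathcal R_n(A_n)=n^{-\beta(H)+o(1)}$ if and only if
\[
 \fro{A_n}^2=o(\log n)\qquad\text{and}\qquad
 \limsup_{n\to\infty}\frac{\tr A_n}{\log n}\le1-\beta(H).
\]
If the first condition holds and $\tr A_n/\log n\to\vartheta$, the exponent
is $\min\{\beta(H),(1-\vartheta)_+\}$.
\end{corollary}

A constant sequence satisfies both conditions, so Theorem~\ref{thm:main}
contains \cite[Theorem~1]{yang} and its causal version. Each of the two
determinants can dominate.
\begin{itemize}
\item Let $A_n$ be orthogonal, with $d/\log n\to\varrho\in(0,\infty)$. The
second determinant is at least $(1-s)^d$, so $\mathcal S_n\le\mathcal K_n$.
The exponent is $\max_{0\le s<1}\{s/(1+s)+\frac\varrho2\log(1-s)\}$, which
vanishes exactly when $\varrho\ge2$.
\item Let $A_n=d^{-1/2}I_d$, the usual scaling of identity query and key
maps, with $\sqrt d/\log n\to\vartheta>0$. Although $H=0$, the exponent is
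$\min\{1/2,(1-\vartheta)_+\}$.
\end{itemize}

\section{When the head is fixed}\label{sec:fixed}

Now fix $A$ and $V\ne0$, and write $\beta=\beta(H)$ and $a_n=\sqrt{2\log n}$.
Let $\mathcal U$ be the eigenspace of $AA^\top$ for the eigenvalue $H^2$. As
in \cite[Theorem~5]{yang}, put $\mu=\dim\mathcal U$ and
$\iota=\ind\{V|_{\mathcal U}\ne0\}$.

\begin{theorem}[The exact order for every head]\label{thm:order}
Define $\kappa_0$ and $\kappa_1$ by
\[
\begin{array}{lcc}
\toprule
 &\kappa_0&\kappa_1\\
\midrule
H<1&0&0\\
H=1&\mu/2+\iota&\mu\\
H>1\quad&(\mu-2)(1-\beta)+\iota\quad&\mu-2+\beta\\
\bottomrule
\end{array}
\]
Let $\kappa=\kappa_0$ if $\operatorname{rank}V=\operatorname{rank}VA$, and
$\kappa=\max\{\kappa_0,\kappa_1\}$ otherwise. For either mask,
\[
 \sup_h\E L_n(h)=\Theta\bigl(n^{-\beta}(\log n)^{\kappa/2}\bigr).
\]
The order is attained by a function $h$ that does not depend on $n$: either a
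linear form or the distance to $\operatorname{im}(VA)$.
\end{theorem}

For $H>1$, the extremal head $A=\operatorname{diag}(H,0)$, $V=(0,1)$ of
\cite{yang} has order $n^{-\beta}(\log n)^{-(1-\beta)/2}$. This is the
\emph{smallest} order among nonzero heads with that $H$. Changing $V$ to
$(1,0)$ multiplies it by $\sqrt{\log n}$, so a formula that depends only on
$A$ cannot describe all heads up to constants.

To state the limit law of $\overline O=n^{-1}\sum_iO_i$, put
$\alpha=1/(1-\beta)=\min\{2,1+H^{-2}\}$ and
\[
 J=(I+AA^\top)^{-1},\qquad
 \Wb(y)=(\det J)^{1/2}e^{y^\top(I-J)y/2},\qquad
 \psi(y)=\Wb(y)\,VJy .
\]
Decompose $Y\sim\gamma$ as $R\nu+Y_\circ$, where $R\ge0$, $\nu$ is a unit
vector in $\mathcal U$, and $Y_\circ\perp\mathcal U$. Set
$\Upsilon=\psi(Y_\circ)$ if $\iota=0$, and
$\Upsilon=\beta\,\Wb(Y_\circ)V\nu$ if $\iota=1$. The mask enters through one
number: $\mathfrak m=1$ for full attention and
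$\mathfrak m=\Gamma(1+\alpha)$ for causal attention.

\begin{theorem}[Gaussian and stable limits of the pooled mean]\label{thm:limit}
The vector $n^{\beta}a_n^{-\kappa_0}\overline O$ converges in law to a vector
$\Delta$ that is not almost surely zero. If $H<1$, then $\Delta$ is centered
Gaussian with covariance
\[
 \operatorname{Cov}\bigl(VAY+\psi(Y)\bigr)
   +(\mathfrak m-1)\operatorname{Cov}\bigl(\psi(Y)\bigr).
\]
If $H\ge1$, then for all $u\in\R^k$,
\[
 \E e^{\mathrm iu^\top\Delta}
   =\exp\bigl(-\mathfrak m\,k_\mu C_*\,\E|u^\top\Upsilon|^\alpha\bigr),
 \qquad k_\mu=\frac{2^{1-\mu/2}}{\Gamma(\mu/2)},
\]
where $C_*=1/(2\mu+4\iota)$ for $H=1$ and
$C_*=\pi/(2\Gamma(\alpha)\sin(\pi\alpha/2))$ for $H>1$.
\end{theorem}

Thus every nonzero head attains the exponent $\beta(H)$ in probability,
already for a linear statistic. For $H\ge1$, the causal mask multiplies the
limit by $\Gamma(1+\alpha)^{1/\alpha}$.

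\section{Why determinants and stable laws appear}\label{sec:sketch}

This section is an outline. A softmax row with query $x$ is an importance
sampling estimate with likelihood ratios
$W(x,X_j)=\exp(X_j^\top Ax-\norm{Ax}^2/2)$.

\paragraph{Upper bound.} A moment inequality of order $1+s$ bounds the
fluctuation caused by the other keys by about
$n^{-s/(1+s)}e^{s\norm{Ax}^2/2}$, with no dependence on $d$. The own key has
weight about $\min\{1,W(x,x)/n\}\le(W(x,x)/n)^s$. Both bounds are
exponentials of quadratic forms in $x$, and their Gaussian averages are the
two determinants.

\paragraph{Lower bound.} For each query, the best $s$ gives the true row
error of the marked head up to logarithms. The determinants, however, use one
$s$ for all queries. We show that this exchange of a minimum and an
expectation loses at most a factor $C(\log n)^2$. The reason is that the
variance of a tilted Gaussian quadratic form is controlled by the relative
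entropy of the tilt, which is $O(\log n)$ whatever the spectrum.

\paragraph{A fixed head.} Averaged over queries, a key $y$ receives weight
$\Wb(y)/n$ and moves the pooled mean by $\psi(y)/n$. For $H\ge1$ the vector
$\psi(Y)$ has tail index $\alpha$, which explains $\kappa_0$ and the limit
law. Along $\operatorname{im}(VA)$, the randomness of the query smooths $h$,
so every Lipschitz statistic can be linearized. Perpendicular to that space
there is no smoothing. The absolute row errors can then add up without
cancellation, which gives $\kappa_1$.

\section{Related work and scope}\label{sec:related}

Bohbot et al.~\cite{bohbot} introduced this problem and proved an upper bound
with exponent $1/(2(1+32H^2))$ for sub-Gaussian tokens; Boursier and
Boyer~\cite{boursier} obtained related concentration bounds. The closest work
is Yang~\cite{yang}, who found $\beta(H)$. We take from that paper the marked
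head, the use of tilting with truncation, and the one-row exponent that
appears below as $\delta_n$. Its Theorem~5 gives an exact logarithmic factor
for a different quantity, the squared error of one row at $H=1/\sqrt2$. Its
results for growing score strength keep the dimension fixed. Cole et
al.~\cite{cole} prove Wasserstein upper bounds for deep transformers on
sub-Gaussian data. For tokens on a sphere, Bruno et al.~\cite{bruno} derive
limit laws at a fixed query, and \cite{clt} proves a central limit theorem
for attention dynamics.

For one query, the denominator is the partition function of the random energy
model~\cite{rem}. Its Gaussian and stable fluctuations were found by Bovier
et al.~\cite{bkl} and extended by Ben Arous et al.~\cite{bbm}.
Theorem~\ref{thm:limit} concerns instead an average of $n$ dependent ratios
whose queries are the keys themselves. Chatterjee and Diaconis~\cite{cd}
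express the sample size needed for importance sampling through relative
entropy, in agreement with the threshold $d\approx2\log n$ above. Lucibello
and M\'ezard~\cite{lm} study the competition between a pattern's own score
and a random-energy sum in high-dimensional associative memories. Our
Lemma~\ref{lem:chernoff} starts from the classical change of measure of
Cram\'er and of Bahadur and Ranga Rao~\cite{br}, and
Lemma~\ref{lem:linear} is a projection argument in the spirit of
Hoeffding~\cite{hoeffding}.

\paragraph{Scope.} We treat one layer and independent Gaussian tokens. In
growing dimension the lower bound is for the marked head, and other value
maps may converge faster. The powers of $\log n$ in Theorem~\ref{thm:main}
are not optimized. When the error decays only logarithmically, that theorem
does not replace the finer fixed-dimension estimates of
\cite[Section~2]{yang}. The constants in Section~\ref{sec:fixed} depend on
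the head.

\clearpage
\appendix
\section{Estimates for Gaussian weights}\label{app:tools}

In the appendices $\ell=\log n$, $a=a_n$, and $\Pb$ is the standard normal
tail. The vectors $X,Y,\zeta\sim\gamma$ are independent of each other and of
the tokens. We write $\norm\cdot_p$ for the $L^p$ norm of the Euclidean
length, which for matrices is the Frobenius norm. In
Appendices~\ref{app:tools} and~\ref{app:main}, the constants $c$ and $C$ are
absolute.

Put
\[
 W(x,y)=e^{y^\top Ax-\norm{Ax}^2/2},\qquad \xi(x,y)=W(x,y)(y-Ax).
\]
Then $\E W(x,Y)=1$ and $\E\xi(x,Y)=0$. Let $t=\norm{Ax}$, $0\le s\le1$ and
$p=1+s$. Completing the square gives, for any measurable $g$,
\begin{equation}\label{eq:tilt}
 \norm{W(x,Y)\,g(Y-Ax)}_p=e^{st^2/2}\,\norm{g(\zeta+sAx)}_p .
\end{equation}
Independent centered vectors $\eta_j$ in a Euclidean space satisfy the von
Bahr--Esseen inequality~\cite{vbe} in the form
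\begin{equation}\label{eq:vbe}
 \E\Bigl\|\sum_j\eta_j\Bigr\|^p\le2^p\sum_j\E\norm{\eta_j}^p,
 \qquad1\le p\le2 .
\end{equation}
Indeed, symmetrization costs $2^p$, and the average over the signs is at most
$(\sum_j\norm{\eta_j}^2)^{p/2}\le\sum_j\norm{\eta_j}^p$.

For row $i$ define the random functions
\[
 D_i(x)=\frac1{m_i}\sum_{j\le m_i,\ j\ne i}W(x,X_j),\qquad
 N_i(x)=\frac1{m_i}\sum_{j\le m_i,\ j\ne i}\xi(x,X_j),
\]
which are independent of $X_i$. By \eqref{eq:tilt} and \eqref{eq:vbe}, for
fixed $x$,
\begin{equation}\label{eq:row}
\begin{split}
 \norm{VN_i(x)}_p&\le2\fro V(1+st)\,m_i^{-s/(1+s)}e^{st^2/2},\\
 \norm{D_i(x)-1}_p&\le5\,m_i^{-s/(1+s)}e^{st^2/2}.
\end{split}
\end{equation}

\begin{lemma}[Removing the denominator and the own key]\label{lem:ratio}
Write $e_i=O_i-F(X_i)$, $D=D_i(X_i)$, $N=N_i(X_i)$ and
$\lambda=W(X_i,X_i)/m_i$. For $n\ge2$,
\[
 \E\norm{e_i-VN}\le Cva\bigl(\E\min\{1,\lambda\}+\Pp\{D<\tfrac12\}\bigr)
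 +\E\bigl[\norm{VN}\min\{1,2|D-1|\}\bigr]+\frac{Cv}n .
\]
\end{lemma}
\begin{proof}
Let $\Xi=\max_j\norm{VX_j}+\max_j\norm{VAX_j}$. Each vector $V(X_j-AX_i)$ has
norm at most $\Xi$, so $\norm{e_i}\le\Xi$ and $\norm{VN}\le D\Xi$. If
$D<1/2$, this gives $\norm{e_i-VN}\le2\Xi$.

If $D\ge1/2$, then $e_i$ is a convex combination of $VN/D$ and
$V(X_i-AX_i)$, and the latter has weight
$\lambda/(D+\lambda)\le2\min\{1,\lambda\}$. Hence
$\norm{e_i-VN/D}\le4\Xi\min\{1,\lambda\}$. In this case we also have
$|1/D-1|\le\min\{1,2|D-1|\}$.

Gaussian concentration gives $\Pp\{\Xi>v(1+r)\}\le2ne^{-r^2/2}$, and so
$\E(\Xi-v(1+2a))_+\le Cv/n$. Since $\Xi$ multiplies only bounded factors, we
may replace it by $v(1+2a)$ at that cost.
\end{proof}

\begin{lemma}[A reverse Chernoff bound]\label{lem:chernoff}
Let $Q=X^\top MX/2$ with $M$ symmetric. Let $g$ be concave and continuously
differentiable on $[0,1]$, with $g(0)=0$, and put
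$\mathcal B=\min_{0\le s\le1}e^{-g(s)}\det(I-sM)^{-1/2}$. Then
\[
 \frac{c\,\mathcal B}{(1+\log(1/\mathcal B))^2}
 \le\E\min_{0\le s\le1}e^{sQ-g(s)}\le\mathcal B\le1 .
\]
\end{lemma}
\begin{proof}
Let $\Lambda(s)=\log\E e^{sQ}=-\frac12\log\det(I-sM)$. The upper bounds are
immediate.

\emph{A small-ball estimate.} Let $Z=\sum_jy_j(\zeta_j^2-1)$ and
$\sigma^2=\E Z^2=2\sum_jy_j^2$. We claim that
\begin{equation}\label{eq:small}
 \Pp\{Z\ge0\}\ge1/60,\qquad\Pp\{0\le Z\le1\}\ge c/(1+\sigma^2).
\end{equation}
We may assume $\sigma>0$. Since
$\E Z^4=3\sigma^4+48\sum_jy_j^4\le15\sigma^4$, H\"older's inequality gives
$\E Z_+=\E Z_-\ge\sigma/(2\sqrt{15})$. By the Cauchy--Schwarz inequality,
each sign has probability at least $1/60$. Suppose that
$P=\Pp\{0\le Z\le1\}<1/120$. Then $f=\min\{Z_+,1\}$ takes each of the values
$0$ and $1$ with probability at least $1/120$. The Gaussian $L^1$ Poincar\'e
inequality $\E|f-\E f|\le\sqrt{\pi/2}\,\E\norm{\nabla f}$ \cite{pisier} gives
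\[
 \tfrac1{120}\le\E|f-\E f|
 \le\sqrt{\pi/2}\,\bigl(P\,\E\norm{\nabla Z}^2\bigr)^{1/2}
 =\sigma\sqrt{\pi P}.
\]
This proves \eqref{eq:small}.

\emph{Change of measure.} From now on let $s$ be a minimizer of $\Lambda-g$
on $[0,1]$. It exists, and $\Lambda$ is smooth near it, because $\Lambda$
blows up at any finite endpoint of its domain. Put $\theta=\Lambda'(s)$. The
convex function $r\mapsto r\theta-g(r)$ has the same derivative at $s$ as
$\Lambda-g$, so it is also minimized over $[0,1]$ at $s$. In particular
$s\theta\le g(s)$. Let $d\Pp_s=e^{sQ-\Lambda(s)}d\Pp$. Since
$\min_re^{rQ-g(r)}$ is nondecreasing in $Q$,
\[
 \E\min_re^{rQ-g(r)}\ge e^{s\theta-g(s)}\,\Pp\{Q\ge\theta\}
 =\mathcal B\,\E_s\bigl[e^{-s(Q-\theta)};\,Q\ge\theta\bigr].
\]
If $s=0$, the first bound in \eqref{eq:small} finishes the proof.

Let $s>0$, and let $u_j>0$ be the eigenvalues of $(I-sM)^{-1}$. Under
$\Pp_s$, the variable $s(Q-\theta)$ has the law of $Z$ with $y_j=(u_j-1)/2$.
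With $b(u)=u-1-\log u\ge0$, we have
\[
 \tfrac12\sum_jb(u_j)=s\theta-\Lambda(s)\le g(s)-\Lambda(s)
 =\log(1/\mathcal B).
\]
Now $b(u)\ge(u-1)^2/8$ for $0<u\le2$, and $b(u)\ge(1-\log2)(u-1)$ for
$u\ge2$. Hence $(u-1)^2\le C(b(u)+b(u)^2)$, and
$\sigma^2\le C(1+\log(1/\mathcal B))^2$. The second bound in
\eqref{eq:small} completes the proof.
\end{proof}

\section{Bounds in every dimension}\label{app:main}

This appendix proves Theorem~\ref{thm:main} and Corollary~\ref{cor:range}.
Define
\[
 \delta_m(t)=\min_{0\le s\le1}m^{-s/(1+s)}e^{st^2/2},\qquad
 \omega_m(x)=\delta_m(\norm{Ax})+\min\{1,W(x,x)/m\}.
\]
Direct minimization gives
\begin{equation}\label{eq:delta}
 \delta_n(t)=\begin{cases}
 n^{-1/2}e^{t^2/2}&t\le a/2,\\
 e^{-(a-t)^2/2}&a/2\le t\le a,\\
 1&t\ge a,\end{cases}
\end{equation}
with minimizers $s=1$, $a/t-1$ and $0$. In each case $st\le a/2$, and the
same bound holds for $\delta_m$ with $m\le n$. Also
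$n^{-1/2}\le\omega_n\le2$.

Apply Lemma~\ref{lem:chernoff} first with $M=A^\top A$ and
$g(s)=\ell s/(1+s)$, and then with $M=I-(I-A)^\top(I-A)$ and $g(s)=\ell s$.
In the second case $e^Q=W(X,X)$. The two values of $\mathcal B$ are
$\mathcal K_n$ and $\mathcal S_n$, and the two expectations sum to
$\E\omega_n(X)$. The larger value of $\mathcal B$ is at least $n^{-1/2}$.
Using the lower bound for that value, we get
\begin{equation}\label{eq:omega}
 c\,\ell^{-2}\,\mathcal R_n(A)\le\E\omega_n(X)\le\mathcal R_n(A).
\end{equation}

\paragraph{Upper bound.}
Condition on $X_i=x$, and use \eqref{eq:row} with the minimizer of
$\delta_{m_i}(t)$. This gives $\E\norm{VN_i(x)}\le Cva\,\delta_{m_i}(t)$ and
$\Pp\{D_i(x)<1/2\}\le10\,\delta_{m_i}(t)$. By Lemma~\ref{lem:ratio},
\[
 \E\norm{e_i}\le Cva\,\E\omega_{m_i}(X)
 \le Cva\,\frac n{m_i}\,\mathcal R_n(A),
\]
since $\omega_m\le(n/m)\omega_n$. The average of $n/m_i$ is one for full
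attention and at most $1+\ell$ for causal attention. Finally,
$\operatorname{Var}h(F(X))\le\fro{VA}^2$, so
$\E L_n(h)\le n^{-1}\sum_i\E\norm{e_i}+vn^{-1/2}$. As
$n^{-1/2}\le\mathcal R_n(A)$, part~1 follows.

\paragraph{One row of the marked head.}
Let $X_j\in\R^d$ denote the score coordinates and $w_{ij}$ the softmax
weights. Given all the $X_j$, the output $O_i$ is centered Gaussian with
variance $\rho_i=\sum_jw_{ij}^2$. Fix $i>n/2$ and condition on $X_i=x$. Write
$Ax=tu$ with $\norm u=1$. The projections $S_j=u^\top X_j$ of the other
visible keys are independent standard normal variables, and their number lies
between $n/3$ and $n$. Put
\[
 W_j(t)=e^{tS_j-t^2/2},\qquad
 \widehat\rho(t)=\sum_jW_j(t)^2\Big/\Bigl(\sum_jW_j(t)\Bigr)^2 .
\]
Then
\[
 \rho_i=w_{ii}^2+(1-w_{ii})^2\widehat\rho(t)
 \ge\max\{w_{ii}^2,\ \widehat\rho(t)/2\}.
\]
With the convex function $f(t)=\log\sum_je^{tS_j}$ we have
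$\log\widehat\rho(t)=f(2t)-2f(t)$, so $\widehat\rho$ is nondecreasing on
$[0,\infty)$. Let $t'=\min\{t,a\}$, so that $\delta_n(t')=\delta_n(t)$.

Define $z$ by $n\Pb(z)=\ell$. For large $n$ we have $0<z\le a$. Mills'
inequality gives $\Pb(r)\ge ce^{-r^2/2}/a$ on $[0,a]$, so
$e^{(a^2-z^2)/2}\le Ca\ell$. Consequently $a-z\le1$ and
$e^{a(a-z)}\le Ca\ell$ for $n\ge n_0$. Let $r=\min\{2t',z\}$. By the
inequalities of Chebyshev and Markov, the following hold except with
probability $C/\ell$:
\[
 \#\{j:S_j\ge r\}\ge n\Pb(r)/6,\qquad
 \sum_jW_j(t')\le\ell n,\qquad\sum_jW_j(t)\le\ell n .
\]
The third gives $w_{ii}\ge\min\{1,W(x,x)/n\}/(2\ell)$. The first two give
\[
 \sqrt{\widehat\rho(t)}\ge\sqrt{\widehat\rho(t')}
 \ge\frac c{\ell n}\sqrt{n\Pb(r)}\;e^{t'r-t'^2/2}.
\]
If $t'\le z/2$, the right side is at least $c\ell^{-1}a^{-1/2}\delta_n(t')$.
If $t'>z/2$, it equals
\[
 c\,\ell^{-1/2}e^{-(a-t')^2/2}e^{-t'(a-z)}
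 \ge c\,\ell^{-2}e^{-(a-t')^2/2}\ge c\,\ell^{-2}\delta_n(t').
\]
For the last step on $[z/2,a/2]$, note that there
$\delta_n(t')e^{(a-t')^2/2}=e^{(t'-a/2)^2}\le e^{1/4}$. In all cases
$\sqrt{\rho_i}\ge c\ell^{-2}\omega_n(x)$. Moreover
$|O_i|\ge\sqrt{\rho_i}/\ell$ except with probability $1/\ell$. Thus, for a
small absolute $c$, the event
$\mathcal A_i=\{|O_i|<c\ell^{-3}\omega_n(X_i)\}$ satisfies
$\Pp(\mathcal A_i\mid X_i)\le C/\ell$.

\paragraph{Summing the rows.}
Let $\Omega=\E\omega_n(X)\ge n^{-1/2}$. The sum $\sum_{i>n/2}\omega_n(X_i)$
has mean at least $n\Omega/2$ and variance at most $2n\Omega$. It is
therefore at least $n\Omega/4$, except with probability $32n^{-1/2}$. By
Markov's inequality,
$\sum_{i>n/2}\omega_n(X_i)\ind_{\mathcal A_i}\le n\Omega/8$ except with
probability $C/\ell$. When both bounds hold,
\[
 L_n(|\cdot|)=\frac1n\sum_i|O_i|\ge c\,\ell^{-3}\,\Omega/8 .
\]
Together with \eqref{eq:omega}, this proves part~2 of Theorem~\ref{thm:main}.

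\paragraph{Proof of Corollary~\ref{cor:range}.}
For symmetric $M$ and $0\le s\le1$ we have
$-\log\det(I-sM)\ge s\tr M$. If $sM\preceq(1-\epsilon)I$, we also have
$-\log\det(I-sM)\le s\tr M+C_\epsilon\fro M^2$. Put $s_H=\min\{1,H^{-2}\}$,
so that $\beta(H)=s_H/(1+s_H)$.

If $\fro{A_n}^2\ge2\epsilon\ell$ along a subsequence, then along it
\[
 -\log_n\mathcal K_n\le\max_{0\le s\le s_H}\{s/(1+s)-\epsilon s\}+o(1),
\]
and this maximum is smaller than $\beta(H)$. So the first condition is
necessary. Assume that it holds. Both matrices $M$ used for \eqref{eq:omega}
then have $\fro M^2=o(\ell)$. The first has trace $o(\ell)$, and taking $s$
close to $s_H$ from below gives $\mathcal K_n=n^{-\beta(H)+o(1)}$. The second
satisfies $M\preceq I$ and $\tr M=2\tr A_n+o(\ell)$. Along any subsequence
with $\tr A_n/\ell\to\vartheta\in[-\infty,\infty]$, taking $s=0$ or $s$ close
to one gives $-\log_n\mathcal S_n\to(1-\vartheta)_+$. Both assertions follow.

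\section{Linearizing a pooled statistic}\label{app:linear}

From here on the head is fixed. Constants may depend on it, but not on $h$.
Call a term \emph{negligible} if its $L^1$ norm is $O(n^{-\beta-\eta})$ for
some $\eta>0$, uniformly in $h$. Let $\Pi$ be the orthogonal projector onto
$\operatorname{im}(VA)$, and put
\[
 V_\perp=(I-\Pi)V,\qquad
 T_n=\frac1n\sum_i\E\norm{V_\perp N_i(X)},\qquad
 c_j=\sum_{i:\,m_i\ge j}\frac1{m_i}.
\]

\begin{lemma}[Uniform linearization]\label{lem:linear}
For either mask:
\begin{enumerate}
\item $n^{-1}\sum_i\norm{e_i-VN_i(X_i)}$ is negligible.
\item $\overline O-n^{-1}\sum_j\bigl(VAX_j+c_j\psi(X_j)\bigr)$ is negligible.
\item For each 1-Lipschitz $h$ there is a function $\psi_h$ with
$\E\psi_h(Y)=0$ and $|\psi_h(y)|\le\Wb(y)(\norm{VJy}+\fro V)$ such that
\[
 \E L_n(h)\le Cn^{-1/2}+\E\Bigl|\frac1n\sum_jc_j\psi_h(X_j)\Bigr|
   +T_n+O(n^{-\beta-\eta}).
\]
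\end{enumerate}
\end{lemma}
\begin{proof}
The number $(1+\beta)\beta H^2$ is at most $3/4$ for $H\le1$ and equals
$1-\beta^2$ for $H\ge1$. We can therefore fix $q\in(1+\beta,2)$ with
$q(q-1)H^2<1$. Put $\epsilon=(q-1-\beta)/2$, and fix $p\in(1,\alpha)$ so
close to $\alpha$ that $1-1/p>\beta-\epsilon/2$.

The Jacobian $\nabla_x\xi(x,y)=W(x,y)[(y-Ax)(y-Ax)^\top-I]A$ has mean zero in
$y$. Apply \eqref{eq:tilt} and \eqref{eq:vbe} at fixed $x$, and integrate in
$x$. The integrals converge because $(p-1)H^2<1$ and $q(q-1)H^2<1$. For every
index set $\mathcal J$ we obtain
\begin{gather}
 \E\Bigl\|\sum_{j\in\mathcal J}\xi(X,X_j)\Bigr\|
 +\E\Bigl\|\sum_{j\in\mathcal J}\nabla_x\xi(X,X_j)\Bigr\|_{\mathrm F}
 \le C|\mathcal J|^{1/p},\label{eq:p}\\
 \E\Bigl\|\sum_{j\in\mathcal J}\xi(X,X_j)\Bigr\|^q\le C|\mathcal J|,
 \qquad\E|D_i(X)-1|^q\le Cm_i^{1-q}.\label{eq:q}
\end{gather}
We also use $n^{-1}\sum_im_i^{-r}\le C_rn^{-r}$ for $0\le r<1$.

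\emph{The ratio.} In Lemma~\ref{lem:ratio} we have
$\E\min\{1,\lambda\}\le\E\lambda^{q-1}\le(2-q)^{-d/2}m_i^{1-q}$. By
\eqref{eq:q}, $\Pp\{D<1/2\}\le Cm_i^{1-q}$. By H\"older's inequality, the
remaining expectation is at most
$2\norm{VN}_q\norm{D-1}_q^{q-1}\le Cm_i^{1-q}$. The average over $i$ is
$O(an^{1-q})$, which proves part~1.

\emph{Separating queries from keys.} Let
$g_i(x)=h(F(x)+VN_i(x))-h(F(x))$. We show that
$n^{-1}\sum_i(g_i(X_i)-\int g_i\,d\gamma)$ is negligible. Put
$K=\lceil n^\epsilon\rceil$. Define $g_i^\circ$ like $g_i$, after deleting
from $N_i$ all terms with $j\equiv i\pmod K$. At most $m_i/K$ terms are
deleted. By \eqref{eq:p}, replacing every $g_i$ by $g_i^\circ$ costs
$CK^{-1/p}n^{1/p-1}$ in $L^1$, which is negligible by the choice of $p$.

Fix a residue class $\mathcal I$ and condition on the tokens outside it. The
functions $g_i^\circ$, $i\in\mathcal I$, are then deterministic, so the
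variables $g_i^\circ(X_i)-\int g_i^\circ\,d\gamma$ are independent and
centered. By \eqref{eq:q}, their unconditional $q$th absolute moments are at
most $Cm_i^{1-q}$. Apply \eqref{eq:vbe} conditionally within each class, and
H\"older's inequality over the classes. The total is at most
\[
 \frac Cn\sum_{\mathcal I}\Bigl(\sum_{i\in\mathcal I}m_i^{1-q}\Bigr)^{1/q}
 \le CK^{1-1/q}n^{-2(q-1)/q}\le CKn^{1-q}\le Cn^{-\beta-\epsilon}.
\]
With part~1, we conclude that, up to a negligible term,
\begin{equation}\label{eq:decoupled}
 \frac1n\sum_ih(O_i)=\frac1n\sum_ih(F(X_i))+\frac1n\sum_i\int g_i\,d\gamma .
\end{equation}

\emph{Linear statistics.} The measure $W(x,y)\gamma(dx)\gamma(dy)$ is the law
of $(X,AX+\zeta)$. Its second marginal has density $\Wb$ with respect to
$\gamma$. Given $AX+\zeta=y$, the vector $\zeta$ has law
$\mathcal N(Jy,I-J)$. Hence
\begin{equation}\label{eq:posterior}
 \E\,V\xi(X,y)=\psi(y),\qquad
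 \E\norm{V\xi(X,y)}\le\Wb(y)(\norm{VJy}+\fro V).
\end{equation}
Thus $\int VN_i\,d\gamma=m_i^{-1}\sum_{j\le m_i,\,j\ne i}\psi(X_j)$. Since
$\E\norm{V\xi(X,Y)}\le\fro V$, restoring the terms $j=i$ changes the average
over $i$ by $O(\ell/n)$ in $L^1$. Applying \eqref{eq:decoupled} to the
coordinate functions proves part~2.

\emph{Lipschitz statistics.} Let $B=(VA)^+V$, so that $VAB=\Pi V$, and let
$f=h\circ F$. Then $g_i(x)$ differs from $f(x+BN_i(x))-f(x)$ by at most
$\norm{V_\perp N_i(x)}$. This accounts for $T_n$. Set $\nabla f=0$ on the
null set where $f$ is not differentiable, and put
\[
 G(x,w)=f(x+w)-f(x)-\nabla f(x)^\top w .
\]
This function is $C$-Lipschitz in $w$. We claim that
$n^{-1}\sum_i\int G(x,BN_i(x))\,\gamma(dx)$ is negligible.

Let $X^{(r)}=X\cos r+\zeta\sin r$ and $\theta=n^{-\epsilon}$. The $i$th
integral is the average over $(X,\zeta)$ of
$G(X^{(\theta)},BN_i(X^{(\theta)}))$. For each $r$, the vector $X^{(r)}$ and
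its derivative in $r$ are independent with law $\gamma$. Hence \eqref{eq:p}
gives
\[
 \E\norm{N_i(X^{(\theta)})-N_i(X)}\le\theta\,\E\fro{\nabla N_i(X)}
 \le C\theta m_i^{1/p-1},
\]
and at this cost we may replace the second argument of $G$ by $w=BN_i(X)$,
which does not depend on $\zeta$. The average of $G(X^{(\theta)},w)$ over
$\zeta$ is the first-order Taylor remainder, at $X\cos\theta$, of the
function $y\mapsto\E f(y+\zeta\sin\theta)$. The gradient of this function is
bounded by $C$ and its Hessian by $C/\theta$. The remainder is therefore at
most $C\min\{\norm w,\norm w^2/\theta\}\le C\theta^{1-q}\norm w^q$ in
absolute value. By \eqref{eq:q}, the total $L^1$ norm is at most
$C\theta n^{1/p-1}+C\theta^{1-q}n^{1-q}$, which proves the claim.

What remains is
$\int\nabla f^\top BN_i\,d\gamma=m_i^{-1}\sum_{j\le m_i,\,j\ne i}\psi_h(X_j)$,
where
\[
 \psi_h(y)=\E\,\nabla f(X)^\top B\,\xi(X,y).
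\]
Since $h$ is 1-Lipschitz,
$|\nabla f(x)^\top Bu|\le\norm{VABu}\le\norm{Vu}$ for all $u$. The bound on
$\psi_h$ now follows from \eqref{eq:posterior}, and $\psi_h$ is centered by
Fubini's theorem. Restore the terms $j=i$ as before. The first sum on the
right of \eqref{eq:decoupled} is within $Cn^{-1/2}$ of $\E h(F(X))$ in $L^1$.
This proves part~3.
\end{proof}

\section{The linear term and its limit law}\label{app:limit}

Put $b_n=n^{1/\alpha}a^{\kappa_0}$. We prove Theorem~\ref{thm:limit} and the
bound
\begin{equation}\label{eq:linearbound}
 \sup_h\E\Bigl|\sum_jc_j\psi_h(X_j)\Bigr|\le Cb_n .
\end{equation}
For both masks $\sum_jc_j=n$. For full attention $c_j=1$. For causal
attention $c_j=\sum_{i=j}^n1/i\le1+\log(n/j)$, and
$c_{\lceil nx\rceil}\to\log(1/x)$ for $0<x<1$. In that case dominated
convergence gives $n^{-1}\sum_jc_j^r\to\Gamma(1+r)$ for every $r>0$.

\paragraph{The case $H<1$.}
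The largest eigenvalue of $I-J$ is $H^2/(1+H^2)<1/2$. Hence
$\Wb(Y)(1+\norm Y)$ has a finite moment of some order above two, and
\eqref{eq:linearbound} follows by computing the variance. Lyapunov's central
limit theorem applies to $n^{-1/2}\sum_j(VAX_j+c_j\psi(X_j))$. Since
$n^{-1}\sum_jc_j=1$ and $n^{-1}\sum_jc_j^2\to\mathfrak m$, the covariance is
as stated, and Lemma~\ref{lem:linear} transfers the limit to $\overline O$.

The limit is nonzero because the continuous odd function $VAy+\psi(y)$ does
not vanish identically. If $A=0$, it equals $Vy$. Otherwise choose $y$ with
$VJy\ne0$ and $A^\top y\ne0$; along the ray through $y$, the function $\psi$
grows faster than linearly.

\paragraph{Tails for $H\ge1$.}
Here $J=\beta I$ on $\mathcal U$, so
\begin{equation}\label{eq:factor}
 \Wb(Y)=e^{R^2/(2\alpha)}\,\Wb(Y_\circ),\qquad
 VJY=\beta RV\nu+VJY_\circ .
\end{equation}
The variables $R,\nu,Y_\circ$ are independent. On $\mathcal U^\perp$ the
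eigenvalues of $I-J$ are smaller than $1/\alpha$. Therefore
$\Wb(Y_\circ)(1+\norm{Y_\circ})$, and with it $\Upsilon$, has a finite moment
of some order above $\alpha$. Let $U=R^\iota e^{R^2/(2\alpha)}$. The chi tail
$\Pp\{R>r\}\sim k_\mu r^{\mu-2}e^{-r^2/2}$ gives
\[
 \Pp\{U>x\}\sim k_\mu\,x^{-\alpha}(2\alpha\log x)^{(\mu-2+\alpha\iota)/2}.
\]
Since $2\alpha\log b_n\sim a^2$, it follows that
\begin{equation}\label{eq:norming}
\begin{aligned}
 &n\Pp\{U>b_n\}\to k_\mu&&(H>1),\\
 &n\Pp\{U>b_n\}\to0,\qquad
 \frac n{b_n^2}\int_0^{b_n}x\,\Pp\{U>x\}\,dx\to\frac{k_\mu}{2\mu+4\iota}
 &&(H=1).
\end{aligned}
\end{equation}
We use Breiman's lemma~\cite{breiman,cs}: if the tail of $U\ge0$ is regularly
varying with index $-\alpha$, and $Z\ge0$ is independent of $U$ with a finite
moment of order above $\alpha$, then $\Pp\{UZ>x\}/\Pp\{U>x\}\to\E Z^\alpha$.

\paragraph{The uniform bound.}
By \eqref{eq:factor}, every $|\psi_h(Y)|$ is at most
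$\Psi=C(1+U)\Wb(Y_\circ)(1+\norm{Y_\circ})$. By Breiman's lemma,
$\Pp\{\Psi>x\}\le C\Pp\{U>x\}$. Let $\chi(Y)$ be any centered scalar or
vector with $\norm{\chi(Y)}\le\Psi$. Split it according to whether
$\Psi\le b_n$, and center both parts. This gives
\begin{equation}\label{eq:envelope}
 \E\Bigl\|\sum_jc_j\chi(X_j)\Bigr\|
 \le\bigl(Cn\,\E[\Psi^2;\Psi\le b_n]\bigr)^{1/2}+2n\,\E[\Psi;\Psi>b_n]
 \le Cb_n .
\end{equation}
For the last step we use \eqref{eq:norming} and Karamata's theorem on
integrals of regularly varying functions~\cite[Section~1.5]{bgt}. As
$\alpha>1$, it gives $\E[\Psi;\Psi>b]\le Cb\,\Pp\{U>b\}$ for large $b$. Also
$\E[\Psi^2;\Psi\le b]\le C\int_0^bx\,\Pp\{U>x\}\,dx$, which is
$O(b^2\Pp\{U>b\})$ when $\alpha<2$. This proves \eqref{eq:linearbound}.

\paragraph{The limit law.}
If $\iota=0$, then $\psi(Y)=U\Upsilon$. If $\iota=1$, then
$\psi(Y)-U\Upsilon=e^{R^2/(2\alpha)}\psi(Y_\circ)$. This difference is
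centered, and \eqref{eq:envelope} applies to it with $\iota$ replaced by zero
in $U$ and $b_n$. Its weighted sum is thus $O(b_n/a)$ in $L^1$. The sum
$\sum_jVAX_j$ is $O(\sqrt n)=o(b_n)$ in $L^1$. By Lemma~\ref{lem:linear}, it
remains to find the limit of $b_n^{-1}\sum_jc_jU_j\Upsilon_j$, where
$(U_j,\Upsilon_j)$ are independent copies of $(U,\Upsilon)$.

Fix $u$ such that $u^\top\Upsilon$ is not almost surely zero; the other case
is trivial. The variable $Z=Uu^\top\Upsilon$ is symmetric, and
$\Pp\{|Z|>x\}\sim\E|u^\top\Upsilon|^\alpha\,\Pp\{U>x\}$. Put
$\tau(\theta)=1-\E\cos(\theta Z)$. For a tail that is regularly varying with
index $-\alpha$, Pitman's theorem~\cite{pitman} states that, as
$\theta\downarrow0$,
\[
 \tau(\theta)\sim\frac{\pi\,\Pp\{|Z|>1/\theta\}}
                      {2\Gamma(\alpha)\sin(\pi\alpha/2)}\quad(\alpha<2),
 \qquad
 \tau(\theta)\sim\theta^2\int_0^{1/\theta}x\,\Pp\{|Z|>x\}\,dx\quad(\alpha=2).
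\]
So $\tau$ is regularly varying at zero with index $\alpha$, and
\eqref{eq:norming} gives
$n\tau(1/b_n)\to k_\mu C_*\E|u^\top\Upsilon|^\alpha$. Since
$\max_jc_j/b_n\to0$, Potter's bound~\cite[Theorem~1.5.6]{bgt} gives
$\tau(c_j/b_n)\le2(1+c_j^3)\tau(1/b_n)$ for all $j$ and large $n$. By
dominated convergence,
\[
 \sum_j\tau(c_j/b_n)\longrightarrow
 \mathfrak m\,k_\mu C_*\,\E|u^\top\Upsilon|^\alpha .
\]
The terms tend to zero uniformly, so the characteristic function
$\prod_j(1-\tau(c_j/b_n))$ has the stated limit. That limit is continuous in
$u$, and L\'evy's theorem gives convergence in law.

Finally, $\Upsilon$ is not almost surely zero. For $\iota=1$ this is clear.
For $\iota=0$, the map $V$ is nonzero on $\mathcal U^\perp$, and $J$ maps
that space onto itself. This proves Theorem~\ref{thm:limit}.

\section{The perpendicular term and the exact order}\label{app:order}

If $\operatorname{rank}V=\operatorname{rank}VA$, then $V_\perp=0$ and
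$T_n=0$. Suppose that $V_\perp\ne0$. We show that
\begin{equation}\label{eq:T}
 T_n=O(n^{-1/2})\quad(H<1),\qquad
 T_n=\Theta(n^{-\beta}a^{\kappa_1})\quad(H\ge1).
\end{equation}
Since $V_\perp A=0$, the vector $V_\perp X_j$ is independent of
$A^\top X_j$, and $V_\perp\xi(x,y)=W(x,y)V_\perp y$. For independent standard
normal variables $S_j$, put
\[
 \varphi_n(t)=\frac1n\,\E\Bigl(\sum_{j\le n}e^{2tS_j-t^2}\Bigr)^{1/2}.
\]
Conditioning on the weights gives, for $m_i\ge2$,
\[
 \E\norm{V_\perp N_i(X)}
 =\E\norm{V_\perp X}\cdot\frac{m_i-1}{m_i}\,\E\varphi_{m_i-1}(\norm{AX}).
\]
As $\beta<1$, averaging over prefixes preserves the orders in \eqref{eq:T}.
It suffices to prove them for $\E\varphi_n(\norm{AX})$.

For $1\le p\le2$, the Euclidean norm of a sequence is at most its $p$-norm.
With \eqref{eq:tilt} this gives $\varphi_n\le\delta_n$. For $H<1$ we obtain
the bound $n^{-1/2}\E e^{\norm{AX}^2/2}=O(n^{-1/2})$.

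Let $H\ge1$, and let $\sigma_1\ge\cdots\ge\sigma_r$ be the nonzero singular
values of $A$. In polar coordinates on $\operatorname{im}A$, the density of
$\norm{AX}$ at $t\ge1$ is a constant multiple of
\begin{equation}\label{eq:density}
 t^{r-1}e^{-t^2/(2H^2)}\int_{\mathbb S^{r-1}}
 \exp\Bigl(-\frac{t^2}2\sum_{j>\mu}(\sigma_j^{-2}-H^{-2})u_j^2\Bigr)du
 \;\asymp\;t^{\mu-1}e^{-t^2/(2H^2)}.
\end{equation}
Indeed, the integrand has Gaussian decay on the scale $1/t$ away from a
subsphere of codimension $r-\mu$. The range $t\le1$ contributes
$O(n^{-1/2})$ to $\E\varphi_n(\norm{AX})$ and can be ignored.

\paragraph{The case $H=1$.}
By \eqref{eq:delta}, $\delta_n(t)e^{-t^2/2}\le n^{-1/2}$ for all $t$. The
range $t\le a$ therefore contributes $O(n^{-1/2}a^\mu)$, and
$\Pp\{\norm{AX}>a\}=n^{-1+o(1)}$. For $t\le a/4$, the sum
$\sum_je^{2tS_j-t^2}$ has mean $ne^{t^2}$ and relative variance at most
$e^{4t^2}/n\le n^{-1/2}$. Hence $\varphi_n(t)\ge cn^{-1/2}e^{t^2/2}$ there.
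Integrating against \eqref{eq:density} gives the lower bound
$cn^{-1/2}a^\mu$.

\paragraph{The case $H>1$.}
Fix $1/2<y_1<1/\alpha<y_2<1$, and let $\mathcal W=[y_1a,y_2a]$. Write
$\delta_n(ya)e^{-(ya)^2/(2H^2)}=n^{-E(y)}$. By \eqref{eq:delta}, $E$
decreases on $[0,1/2]$, equals $\beta+\alpha(y-1/\alpha)^2$ on $[1/2,1]$, and
equals $y^2/H^2$ for $y\ge1$. The complement of $\mathcal W$ thus contributes
$O(n^{-\beta-\eta})$ for some $\eta>0$.

Now define $z$ by $n\Pb(z)=1$, so that $z\sim a$ and $e^{-z^2/2}\asymp a/n$.
On $\mathcal W$, both $2t-z$ and $z-t$ are of order $a$. Use the second
moment for the keys with $S_j\le z$ and the first moment for the others.
Tilting and Mills' inequality give
\[
 \varphi_n(t)\le\bigl(n^{-1}e^{t^2}\,\Pb(2t-z)\bigr)^{1/2}+\Pb(z-t)
 \le Ca^{-1}e^{-(z-t)^2/2}.
\]
Conversely, $\max_jS_j\ge z$ with probability at least $1-1/e$, so
\[
 \varphi_n(t)\ge cn^{-1}e^{tz-t^2/2}\ge ca^{-1}e^{-(z-t)^2/2}.
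\]
Since $(z-t)^2+t^2/H^2=\beta z^2+\alpha(t-z/\alpha)^2$, the integral of
$\varphi_n$ over $\mathcal W$ against \eqref{eq:density} has order
\[
 a^{\mu-2}e^{-\beta z^2/2}\asymp n^{-\beta}a^{\mu-2+\beta}.
\]
This proves \eqref{eq:T}.

\paragraph{Proof of Theorem~\ref{thm:order}.}
We have $b_n/n=n^{-\beta}a^{\kappa_0}\ge cn^{-1/2}$. The upper bound
therefore follows from part~3 of Lemma~\ref{lem:linear},
\eqref{eq:linearbound} and \eqref{eq:T}.

For the lower bound, choose a unit vector $u$ such that $u^\top\Delta$ is not
almost surely zero, and let $h(w)=u^\top w$. Then
$L_n(h)=|u^\top\overline O|$. Theorem~\ref{thm:limit} and Fatou's lemma give
$\E L_n(h)\ge cn^{-\beta}a^{\kappa_0}$ for large $n$. This suffices unless
$H\ge1$ and $V_\perp\ne0$. In that case, consider also
$h(w)=\norm{(I-\Pi)w}$. Then $h\circ F=0$ and
$L_n(h)=n^{-1}\sum_i\norm{(I-\Pi)e_i}$. Part~1 of Lemma~\ref{lem:linear}
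gives $\E L_n(h)=T_n+O(n^{-\beta-\eta})$, which has order
$n^{-\beta}a^{\kappa_1}$ by \eqref{eq:T}. One of these two functions attains
the order $n^{-\beta}a^\kappa$.\qed

\end{document}
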